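# How Many Learned Filtrations Determine a Point Cloud?

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtration learning assigns a weight to each point of a point cloud with a neural network and uses the persistence diagram of the weighted Rips filtration as a feature. We ask how much of the point cloud this feature can retain when the network is replaced by an arbitrary continuous isometry-invariant function. We show that the number of such filtrations needed to determine point clouds of every size in $\mathbb R^m$, up to isometry, is asymptotically $2m$. Specifically, $2m+1$ filtrations suffice using only the 0th diagrams, while $2m-O(m^{4/5})$ are necessary even when all degrees are used. The lower bound also holds for uniform approximation of one fixed target with $2m$ outputs. Additionally, we prove that one filtration suffices exactly when $m=1$. In $\mathbb R^3$, every continuous weight function gives the same diagrams, in all degrees, to uncountably many pairwise non-congruent six-point clouds.

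## 1 Introduction

Persistent homology is widely used to extract features of point clouds for machine learning. The information in these features depends on the filtration, and Nishikawa, Ike and Yamanishi (2023) proposed to learn the filtration from data. Their pipeline has three steps:

- (i) a network computes a weight $f(X,x)$ for each point $x$ of a cloud $X$;
- (ii) the persistence diagram of the weighted Rips filtration is computed;
- (iii) the diagram is vectorized and passed to a predictor.

Their Theorem 4.1 concerns step (i). It says that a continuous weight function can be approximated through a finite-dimensional feature of $X$. In their Appendix D, they ask for stronger guarantees and suggest using complete isometry invariants, such as that of Widdowson and Kurlin (2023).

Suppose that this program succeeds, so that every continuous isometry-invariant weight function is available. The topological feature is still only a diagram, and step (ii) may discard information that the network has extracted. In this paper, we measure this loss by the number of filtrations that must run in parallel to avoid it.

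### 1.1 Contributions

Let $L(m)$ be the least number of continuous isometry-invariant weight functions whose diagrams determine point clouds of any given size in $\mathbb R^m$ up to isometry. Our results are the following.

1. We prove $L(m)\le 2m+1$. The same Lipschitz weight functions work for all sizes, they can be arbitrarily small, and only the 0th diagrams are used.
2. We prove $L(m)\ge 2m-O(m^{4/5})$, so the leading constant is exactly $2$. Below this bound, a fixed continuous target has a positive worst-case error that no training can remove.
3. We prove that $L(m)=1$ if and only if $m=1$. One filtration fails for $35$ points in the plane. It fails for $6$ points in $\mathbb R^3$, even without isometry invariance.

The lower bounds make no assumption on the network architecture or on the predictor.

### 1.2 Related work

Weighted Rips filtrations were studied by Buchet et al. (2016) and Anai et al. (2020). Filtration learning was introduced for graphs by Hofer et al. (2020), and Horn et al. (2022) use several learned filtrations in parallel.

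The closest results concern fixed filtrations. Unweighted persistence is not injective (Oudot and Solomon, 2020), and generic families of clouds can share their 1st diagram (Smith and Kurlin, 2022). Beers et al. (2024) bound the dimensions of the fibers of the unweighted persistence map and relate identifiability to rigidity. These results do not apply to learned weights, since any given pair of non-congruent clouds is separated by some weight function.

On the positive side, a shape is determined by its diagrams in sufficiently many directions (Curry et al., 2022; see Fasy et al., 2025, for lower bounds). A metric space is determined by the diagrams of many small subsets (Solomon et al., 2021). There the number of diagrams depends on the complexity of the input. Kolmogorov's superposition theorem (1957) gives $2m+1$ functions whose multisets of values determine every finite subset of a cube, but they are not isometry-invariant. To our knowledge, the number $L(m)$ has not been studied before.

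Our proofs borrow the following ideas.

- The upper bound adapts the general-position arguments of Sauer et al. (1991) and Dym and Gortler (2022).
- Lemma C.1 is motivated by the computation of the Rips complexes of regular polygons by Adamaszek (2013). We need a version in which each vertex is replaced by a cluster.
- Borsuk–Ulam arguments were used for set networks by Wagstaff et al. (2022) and Syed et al. (2026). Non-embedding results for projective spaces were used in quantum tomography by Heinosaari et al. (2013).
- Encoding diagrams by complex polynomials goes back to Ferri and Landi (1999).

## 2 Background

### 2.1 Persistent Homology

**Weighted filtrations.** A point cloud is a nonempty finite set $X\subset\mathbb R^m$. Two clouds are *congruent* if an isometry of $\mathbb R^m$ maps one onto the other. For $w\colon X\to\mathbb R$, the weighted Rips complex $R[X,w]_t$ consists of the nonempty sets $\sigma\subset X$ such that
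$$w(x)\le t\quad\text{and}\quad \|x-y\|+w(x)+w(y)\le 2t\qquad\text{for all }x,y\in\sigma .$$

**Persistence diagrams.** We use homology over any fixed field. Diagrams contain only the bars of positive length. The 0th diagram includes its infinite bar.

### 2.2 Weight Functions

Let $\mathcal X_N$ be the space of clouds in $\mathbb R^m$ with exactly $N$ points, equipped with the Hausdorff distance $d_H$. A *weight function* is a real function $f(X,x)$ defined for $x\in X$. It is *invariant* if $f(TX,Tx)=f(X,x)$ for every isometry $T$. We write $\mathrm{PD}(X,f)$ for the list of the diagrams of $R[X,f(X,\cdot)]$ in all degrees.

## 3 Completeness of Learned Filtrations

For weight functions $f_1,\dots,f_L$, consider the feature
$$\Psi(X)=\big(\mathrm{PD}(X,f_1),\dots,\mathrm{PD}(X,f_L)\big).$$

**Definition 3.1.** The tuple $(f_1,\dots,f_L)$ is *complete* on a class of clouds if, within that class, $\Psi(X)=\Psi(Y)$ implies that $X$ and $Y$ are congruent. We define $L(m)$ as the least $L$ such that, for every $N$, some $L$-tuple of continuous invariant weight functions on $\mathcal X_N$ is complete on $\mathcal X_N$.

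The weight functions may depend on $N$, and no continuity is required when points merge. Our lower bounds therefore cover networks with sum pooling.

**Remark 3.2.** A continuous invariant target $F=(F_1,\dots,F_q)$ can always be transmitted by $q$ filtrations. One takes $f_h(X,x)=F_h(X)$ and reads off the first birth time. In this scheme the network does all the work. The question is whether persistent homology allows substantially fewer filtrations.

## 4 Expressive Ability of Learned Filtrations

### 4.1 Upper Bound

**Theorem 4.1.** *Let $m\ge1$ and $0<\tau<1$. There exist invariant weight functions $f_1,\dots,f_{2m+1}$, defined on all point clouds in $\mathbb R^m$, such that*
$$|f_h|\le\tau,\qquad |f_h(X,x)-f_h(Y,y)|\le\tau\big(d_H(X,Y)+\|x-y\|\big),$$
*and their 0th diagrams together determine every point cloud up to congruence.*

The proof is given in Appendix B.

### 4.2 Lower Bound

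**Theorem 4.2.** *Let $u\ge3$ be such that $u-1$ is a power of two. Let $r\ge1$, $n=2r+3$, $N=n\,(u+1)!$ and $m\ge un+2$. There exist a compact set $\mathcal K\subset\mathcal X_N$ and a continuous isometry-invariant map $F\colon\mathcal X_N\to\mathbb R^{2m}$ with the following property. If*
$$L<r(4u-5)-u^2\big(\sqrt{2n}+3\big),\tag{1}$$
*then for any continuous invariant weight functions $f_1,\dots,f_L$ there are $X,Y\in\mathcal K$ with*
$$\Psi(X)=\Psi(Y)\quad\text{and}\quad\|F(X)-F(Y)\|\ge2 .$$
*In particular, the tuple is not complete, and every function of $\Psi$ has error at least $1$ in predicting $F$ somewhere on $\mathcal K$.*

The proof is given in Appendix C. We construct clouds whose symmetry groups act transitively, so that each weight function supplies only one number. The clouds have nearly $m$ shape parameters, but their unweighted diagrams depend on only $o(m)$ numbers. The shapes are twisted like a product of projective spaces, so nearly $2m$ continuous numbers are needed to separate them.

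**Corollary 4.3.** *We have*
$$2m-O(m^{4/5})\le L(m)\le 2m+1 .$$
*Moreover, for every $\epsilon>0$ and all large $m$, at least $(2-\epsilon)m$ continuous invariant weight functions are needed for some $N=O_\epsilon(m)$.*

*Proof.* Given $u$, take the largest $r$ with $u(2r+3)+2\le m$. The right-hand side of (1) is then
$$2m-O\big(m/u+u^{3/2}\sqrt m+u^2\big).$$
For the first claim, choose $u$ of order $m^{1/5}$ and use Theorem 4.1 for the upper bound. For the second, fix a large $u$ depending on $\epsilon$. ∎

For the target in Theorem 4.2 with $u$ of order $m^{1/5}$, the trivial scheme of Remark 3.2 is therefore asymptotically optimal.

### 4.3 A Single Filtration

The bound (1) is informative only in high dimension. A different argument treats the single filtration of Nishikawa et al. (2023) in every dimension.

**Theorem 4.4.** *We have $L(m)=1$ if and only if $m=1$. More precisely:*

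- *(a) For $m=1$, there is a Lipschitz invariant weight function whose 0th diagram determines every point cloud up to congruence.*
- *(b) For $m=2$, no continuous invariant weight function is complete on $\mathcal X_{35}$.*
- *(c) For $m\ge3$ and any continuous weight function $f$ on $\mathcal X_6$, invariant or not, uncountably many pairwise non-congruent clouds have the same $\mathrm{PD}(\cdot,f)$.*

Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix D.

## 5 Conclusion

We determined, to leading order, how many continuous invariant weight functions are needed to retain a point cloud up to congruence. The answer is $2m$, with an upper bound independent of the number of points. Improving the weight network cannot make a single filtration complete in the plane or in space, whereas seven filtrations suffice in $\mathbb R^3$.

**Limitations and future work.** First, exact values remain open. We only obtain $2\le L(2)\le5$ and $2\le L(3)\le7$. Second, our lower bounds are worst-case statements and do not restrict scalar targets, by Remark 3.2. Theorem 4.2 uses highly symmetric clouds, and Theorem 4.4 gives no error bound uniform in $f$. Third, Theorem 4.1 is an existence result and provides no efficient decoder. Finally, we do not treat balls that grow at different speeds.

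# Appendix

## A Basic lemmas

Consider distinct points $x_1,\dots,x_N$ with weights $w_1,\dots,w_N$. Put $d_{ij}=\|x_i-x_j\|$ and $S_{ij}=w_i+w_j+d_{ij}$. We call $p$ *exposed* if $w_p<w_i+d_{ip}$ for all $i\ne p$.

**Lemma A.1.** *The multiset of birth times in the 0th diagram is the multiset of weights of the exposed points.*

*Proof.* If $p$ is exposed, then $S_{ip}>2w_p$ for all $i\neq p$, so $p$ is isolated when it appears. Otherwise, some $i\ne p$ satisfies $w_i+d_{ip}\le w_p$. Then $w_i<w_p$ and $S_{ip}\le 2w_p$, so $p$ is joined to a strictly older vertex when it appears. ∎

Let $K_{[a,b]}$ denote the filtration on the points $x_a,\dots,x_b$ with the given weights. For $a<p<b$, we say that $p$ *cuts* $[a,b]$ if
$$\max\{S_{ip},\,S_{pj},\,2w_p\}<S_{ij}\qquad\text{whenever }a\le i<p<j\le b .$$
This is an open condition on the points and the weights.

**Lemma A.2.**

1. *If $p$ cuts $[a,b]$, then the inclusion $K_{[a,p]}\cup K_{[p,b]}\subset K_{[a,b]}$ is a homotopy equivalence at every time.*
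2. *Suppose that $x_a,\dots,x_b$ lie on a line in this order. Then $K_{[a,b]}$ has no homology in positive degrees, and every exposed $p$ with $a<p<b$ cuts $[a,b]$.*

*Proof.* (1) Fix a time, and write $K'\subset K$ for the two complexes. If an edge $ij$ with $i<p<j$ is present, then so are $p$, $ip$ and $pj$. Hence $K=K'$ if $p$ is absent. If $p$ is present, every simplex of $K\setminus K'$ lies in the closed star of $p$. Both this star and its intersection with $K'$ are cones with apex $p$, which proves the claim.

(2) Pairwise intersecting intervals have a common point. The complex is therefore the nerve of the intervals with centers $x_i$ and radii $t-w_i\ge0$, and it is homotopy equivalent to their union. If $p$ is exposed and $i<p<j$, then
$$S_{ij}-S_{ip}=w_j+d_{pj}-w_p>0,\qquad S_{ij}-S_{pj}=w_i+d_{ip}-w_p>0 .$$
The sum of these two numbers is $S_{ij}-2w_p$. ∎

We also use a standard parametrized Borsuk–Ulam theorem. For a real vector bundle $\xi$, let $\bar w(\xi)$ be the inverse of its total Stiefel–Whitney class, and let $S(\xi)$ be its unit sphere bundle.

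**Lemma A.3.** *Let $\xi$ have rank $d$ over a compact manifold $M$, and suppose that $\bar w_i(\xi)\ne0$. If $K<d+i$, then every continuous map $S(\xi)\to\mathbb R^K$ that is odd on each fiber has a zero.*

*Proof.* Let $t\in H^1(P(\xi);\mathbb F_2)$ be the class of the double cover $S(\xi)\to P(\xi)$ of the projective bundle. A map without zeros induces a map $P(\xi)\to\mathbb RP^{K-1}$ that pulls the generator back to $t$. Thus $t^K=0$.

The ring $H^*(P(\xi);\mathbb F_2)$ is free over $H^*(M;\mathbb F_2)$ on $1,t,\dots,t^{d-1}$, with the relation $\sum_j w_j(\xi)t^{d-j}=0$. By induction on $i$, the coefficient of $t^{d-1}$ in $t^{d-1+i}$ is $\bar w_i(\xi)$. Hence $t^{d-1+i}\neq0$, which contradicts $K\le d-1+i$. ∎

## B Proofs of Theorem 4.1 and Theorem 4.4(a)

For pointed clouds $(X,x)$ and $(Y,y)$, define
$$\rho\big((X,x),(Y,y)\big)=\min_{T\in O(m)}d_H\big(T(X-x),\,Y-y\big).$$
This is a separable pseudometric, and it is at most $d_H(X,Y)+\|x-y\|$. It vanishes exactly when an isometry maps $(X,x)$ to $(Y,y)$.

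Enumerate as $\varphi_1,\varphi_2,\dots$ the functions $\max\{0,\,\varrho-\rho(\cdot,P)\}$, where $P$ ranges over a countable dense set and $\varrho\in(0,1]$ is rational. Given a $\rho$-Lipschitz function $f_0$, put
$$f_h=f_0+\sum_{j\ge1}c_{hj}\varphi_j\qquad(1\le h\le L),\tag{2}$$
where the $c_{hj}$ are independent and uniform on $[-\tau2^{-j},\tau2^{-j}]$. Each $f_h$ is invariant. The difference $f_h-f_0$ is bounded by $\tau$ and is $\tau$-Lipschitz for $\rho$.

First, we show that these weights avoid any linear condition of sufficiently high codimension.

**Lemma B.1.** *Let $Z\subset\mathbb R^d$ be open. Let $P_1(z),\dots,P_s(z)$ be pointed clouds that are $\rho$-Lipschitz in $z\in Z$ and have positive pairwise distances for each $z$. Let $V\subset\mathbb R^d\times\mathbb R^{Ls}$ be a linear subspace with $\dim V<Ls$. Then, almost surely, no $z\in Z$ satisfies*
$$\big(z,\ (f_h(P_i(z)))_{h,i}\big)\in V .$$

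*Proof.* Each point of $Z$ has a compact neighborhood $U$ for which there are indices $j_1,\dots,j_s$ with the following property. On $U$, the value $\varphi_{j_i}(P_i(z))$ is bounded below by a positive constant, and $\varphi_{j_i}(P_{i'}(z))=0$ for $i'\ne i$. Countably many such neighborhoods cover $Z$, so it suffices to treat one. The event that a solution exists in $U$ is closed in the product of the coefficient intervals, and hence measurable.

Condition on all coefficients other than the $Ls$ numbers $c_{hj_i}$. If $(z,v)\in V$, $z\in U$ and $v_{hi}=f_h(P_i(z))$, then
$$c_{hj_i}=\frac{v_{hi}-f_0(P_i(z))-\sum_{j\notin\{j_1,\dots,j_s\}}c_{hj}\varphi_j(P_i(z))}{\varphi_{j_i}(P_i(z))}.$$
Thus $(c_{hj_i})\in\mathbb R^{Ls}$ lies in the image of a subset of $V$ under a locally Lipschitz map. Since $\dim V<Ls$, this image has measure zero. ∎

**Proof of Theorem 4.1.** Use (2) with $f_0=0$ and $L=2m+1$. The stated bounds hold. Since $\tau<1$, every point is exposed. By Lemma A.1, the $h$th diagram determines the set of values of $f_h(X,\cdot)$.

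Translate a cloud $X$ so that its centroid is the origin. Its symmetries, extended by the identity on the orthogonal complement of its span, form a finite group $G\subset O(m)$. Choosing orbit representatives, we write
$$X=X_z:=Gz_1\cup\dots\cup Gz_a .$$
The pointed clouds $(X_z,z_i)$ have positive pairwise distances. Up to conjugacy there are only countably many finite subgroups of $O(m)$.

It therefore suffices to fix $G,G'$ and $a\ge b$, and to consider pairs $X_z$ and $Y_{z'}=G'z'_1\cup\dots\cup G'z'_b$. Let $Z\subset\mathbb R^{m(a+b)}$ be the open set on which the $a+b$ pointed clouds $(X_z,z_i)$ and $(Y_{z'},z'_j)$ have positive pairwise distances. These pointed clouds are Lipschitz in $(z,z')$. Every non-congruent pair is represented in one such $Z$.

If the diagrams agree, there are maps $\sigma_h\colon\{1,\dots,a\}\to\{1,\dots,b\}$ such that
$$f_h(X_z,z_i)=f_h(Y_{z'},z'_{\sigma_h(i)})\qquad\text{for all }h,i .$$
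For fixed $(\sigma_h)$, these equations define a subspace of dimension
$$m(a+b)+Lb\le2ma+Lb<L(a+b).$$
By Lemma B.1, they almost surely have no solution. Taking a countable union over all choices completes the proof. ∎

**Proof of Theorem 4.4(a).** Use (2) with $L=1$, $\tau=1/4$ and $f_0(X,x)=\frac12|x-\mu(X)|$, where $\mu(X)=(\min X+\max X)/2$. The weights are $\frac34$-Lipschitz in $x$, so all points are exposed. In particular, the diagram determines $N$.

Order the points, and let $\ell_1,\dots,\ell_{N-1}$ be the consecutive gaps. By Lemma A.2, we may keep only the consecutive edges. The births are then the $w_i$, and the finite deaths are the numbers $(w_i+w_{i+1}+\ell_i)/2$.

Consider non-congruent $N$-point clouds $X,Y$, and suppose first that $X$ has no reflection symmetry. It gives $N$ distinct pointed clouds. Parametrize $X$ by its gaps. Parametrize $Y$ by its gaps, or by its independent gaps if it is symmetric, and let $b$ be its number of orbits.

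Fix a matching of the births and a matching of the deaths. The resulting linear equations determine the weights and gaps of $X$ from those of $Y$. Their solution space has dimension at most $(N-1)+b<N+b$. By Lemma B.1, almost surely no such pair has equal diagrams.

It remains to separate symmetric clouds from each other. Center such a cloud at $0$, and let $y_1<\dots<y_b$ be its nonnegative points. Their weights satisfy $v_1<\dots<v_b$, since $\tau<\frac12$. By the elder rule, for $i\ge2$ the two bars born at $v_i$ die at
$$(v_{i-1}+v_i+y_i-y_{i-1})/2 .$$
A finite bar is born at $v_1$ exactly when $y_1>0$, and it dies at $v_1+y_1$. Hence the diagram determines every $y_i$. ∎

## C Proof of Theorem 4.2

### C.1 Thickened polygons

Let $n$ be odd. For an integer or residue $a$, let $|a|_n$ be its distance to $n\mathbb Z$. Put $\theta_l=ln/(2l+1)$ for $l\ge0$. We call $k\in\{0,\dots,(n-1)/2\}$ *regular* if
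$$\theta_{l-1}+2\le k<\theta_l\qquad\text{for some }l\ge1 .$$
Let $E$ be the set of the remaining values. Note that $0\in E$.

With $J=\lceil\sqrt{n/8}\,\rceil$, at most $2J$ elements of $E$ lie below $\theta_J$. At most $n/(4J+2)+1$ integers lie in $[\theta_J,n/2]$. Therefore
$$|E|\le\sqrt{2n}+3.\tag{3}$$

**Lemma C.1.** *Let $k$ be regular. Let $\Gamma$ be a finite graph with a surjection $\pi$ from its vertices onto $\mathbb Z_n$. Suppose that distinct vertices $x,y$ are adjacent when $|\pi x-\pi y|_n<k$ and nonadjacent when $|\pi x-\pi y|_n>k$. Then every edge $pq$ with $|\pi p-\pi q|_n=k$ has a contractible link in the clique complex of $\Gamma$.*

*Proof.* Let $l$ be as in the definition of regularity, and put $c=n-2k$. Regularity gives
$$(l-1)c+2l\le k<lc .$$
Since $2k\equiv-c\pmod n$, we obtain
$$1\le|jk-e|_n\le k-1\qquad(0\le j\le2l-1,\ \ 1\le e\le2l-1),\tag{4}$$
$$|2lk-e|_n>k\qquad(0\le e\le2l-1).\tag{5}$$
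Indeed, in (4) the number $s=\lfloor j/2\rfloor c+e$ lies in $[1,k-1]$, and $jk-e$ is congruent to $-s$ or $k-s$. In (5), we have $2lk-e\equiv-(lc+e)$ and $k<lc+e<k+c=n-k$.

We may assume that $\pi p=0$ and $\pi q=k$. For $1\le t\le 2l-1$, choose a vertex $v_t$ with $\pi v_t=tk-t$. For $1\le t\le 2l$, put
$$I_t=\{tk-e:\ 0\le e\le t-1\}\subset\mathbb Z_n .$$
We record three facts.

- **(A)** The $v_t$ are adjacent to each other and to $p$. This follows from (4).
- **(B)** If $\pi y\in I_t$ and $t\le s\le 2l-1$, then $v_s$ is adjacent to $y$. The difference of their positions is $(s-t)k-(s-e)$ with $1\le s-e\le2l-1$, so (4) applies.
- **(C)** If $\pi y\in I_t$, and $y'\neq v_t$ is adjacent to $y$ but not to $v_t$, then $\pi y'\in I_{t+1}$. Indeed, $\pi y-\pi v_t$ has a representative in $[1,t]$, so $\pi y'-\pi v_t$ has one in $[1-k,k+t]$. Nonadjacency excludes $[1-k,k-1]$ and leaves $[k,k+t]$.

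We prove the following claim by downward induction on $t\le2l-1$.

> Let $\pi y\in I_t$. If $W$ is a set of common neighbors of $p$ and $y$ that contains $v_t,\dots,v_{2l-1}$, then the clique complex on $W$ is contractible.

Let $y'\in W\setminus\{v_t\}$ be nonadjacent to $v_t$. By (C), we have $\pi y'\in I_{t+1}$. If $t=2l-1$, then (5) contradicts the adjacency of $y'$ and $p$. So no such $y'$ exists, and the complex is a cone.

If $t<2l-1$, then by (B) the neighbors of $y'$ in $W$ satisfy the hypothesis for $t+1$. The link of $y'$ is therefore contractible, and deleting $y'$ preserves the homotopy type. By (A), $y'$ is none of the $v_s$, so the hypothesis on $W$ persists. Repeating this step leaves a cone with apex $v_t$, which proves the claim.

Finally, take $t=1$ and $y=q$, and let $W$ be the set of all common neighbors of $p$ and $q$. It contains every $v_s$ by (A) and (B). ∎

### C.2 Construction of the point clouds

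Let $G$ be the symmetric group on $u+1$ letters, acting on the sum-zero hyperplane of $\mathbb R^{u+1}$. We identify this hyperplane isometrically with $\mathbb R^u$. The representation is absolutely irreducible, so by Burnside's theorem the matrices in $G$ span $\mathbb R^{u\times u}$.

Choose $p\in\mathbb R^u$ close to the centered vector $(0,1,\dots,u)$, with pairwise distinct gaps between consecutive coordinates. The $u$ nearest neighbors of $p$ in $Gp$ are its images under the adjacent transpositions. They lie at distinct distances from $p$, and together with $p$ they affinely span $\mathbb R^u$. Hence an isometry of $Gp$ that fixes $p$ is the identity.

Put $\zeta=e^{2\pi\mathrm i/n}$ and
$$B=\{z=(z_1,\dots,z_r)\in(\mathbb C^u)^r:\ \|z_j\|\le2\text{ for all }j\}.$$
Fix $z_{r+1}=(1,\mathrm i,0,\dots,0)^\top$. For small $\eta,\delta>0$, let $X(z)$ consist of the $N$ points
$$x_{a,g}(z)=\big(\zeta^a,\ \eta\,gp,\ \delta\zeta^{a}gz_1,\ \delta\zeta^{2a}gz_2,\ \dots,\ \delta\zeta^{(r+1)a}gz_{r+1}\big),\qquad(a,g)\in\mathbb Z_n\times G .$$
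The ambient real dimension is $2+u+2u(r+1)=un+2\le m$. We set $\mathcal K=\{X(z):z\in B\}$.

The group $\mathbb Z_n\times G$ acts transitively on $X(z)$ by isometries. Multiplying each $z_j$ by a unit complex number gives a congruent cloud.

Define
$$Q_j(z)=z_jz_j^*,\qquad A_k(z)=\operatorname{Re}\sum_{j=1}^{r+1}\zeta^{jk}Q_j(z)\in\mathbb R^{u\times u}.$$
Expanding the squares gives, for $\gamma\in G$,
$$\|x_{a,g}-x_{a+k,\,g\gamma}\|^2=|1-\zeta^k|^2+\eta^2\|p-\gamma p\|^2+2\delta^2\operatorname{tr}(A_0-\gamma A_k).\tag{6}$$
We say that this pair of points has *class* $|k|_n$. We call its distance at $\delta=0$ its *base distance*.

First choose $\eta$ so small that a pair of smaller class always has a smaller base distance. Let $\Delta$ be the least gap between distinct base distances, including $0$. Then choose $\delta$ so small that, for all $z\in B$, each distance differs from its base distance by less than $\Delta/3$.

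Consequently, there are numbers $0=s_{-1}<s_0<s_1<\cdots$, independent of $z$, such that every distance of class $k$ between distinct points lies in $(s_{k-1},s_k)$.

Next, we show that congruence preserves $Q(z)=(Q_1(z),\dots,Q_r(z))$.

**Lemma C.2.** *If $X(z)$ and $X(z')$ are congruent, then $Q(z)=Q(z')$.*

*Proof.* A congruence induces a permutation of $\mathbb Z_n\times G$. By the choice of $\delta$, it preserves base distances, and hence classes. By transitivity, we may assume that it fixes $(0,\mathrm{id})$.

Since classes $0$ and $1$ are preserved, it permutes the fibers $\{a\}\times G$ by $a\mapsto\varepsilon a$, with $\varepsilon=\pm1$. It is the identity on the fiber over $0$, by the choice of $p$. In the base metric, $(a,g)$ is the unique point of its fiber nearest to $(0,g)$. The permutation is therefore $(a,g)\mapsto(\varepsilon a,g)$.

By (6),
$$\operatorname{tr}\big(A_0(z)-\gamma A_k(z)\big)=\operatorname{tr}\big(A_0(z')-\gamma A_{\varepsilon k}(z')\big)\qquad\text{for all }k,\gamma .$$
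Since $\sum_{k\in\mathbb Z_n}A_k=0$, summing over $k$ gives $\operatorname{tr}A_0(z)=\operatorname{tr}A_0(z')$. As $G$ spans all matrices, we get $A_k(z)=A_{\varepsilon k}(z')$ for every $k$.

The frequencies $\pm1,\dots,\pm(r+1)$ are distinct modulo $n$, so
$$Q_j=\frac2n\sum_{k\in\mathbb Z_n}\zeta^{-jk}A_k .$$
If $\varepsilon=-1$, this would give $Q_{r+1}=\overline{Q_{r+1}}$, which is false. Hence $\varepsilon=1$ and $Q(z)=Q(z')$. ∎

In contrast, the diagrams depend on few numbers.

**Lemma C.3.** *Let $f_1,\dots,f_L$ be continuous and invariant. There is a continuous map $\Phi\colon B\to\mathbb R^{L+u^2|E|}$, unchanged when each $z_j$ is multiplied by a unit complex number, such that $\Phi(z)$ determines $\Psi(X(z))$.*

*Proof.* By transitivity, $f_h(X(z),\cdot)$ is a constant $\omega_h(z)$. Put
$$\Phi(z)=\big((\omega_h(z))_{h\le L},\ (A_k(z))_{k\in E}\big).$$
This map is continuous and has the stated invariance. The $h$th filtration is the unweighted filtration $R_t=R[X(z),0]_t$ shifted by $\omega_h(z)$. It remains to determine the diagrams of $R$.

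Define a filtration $\widetilde R$ of clique complexes by delaying each edge of regular class $k$ until $2t=s_k$. Then $\widetilde R_t=R_t$ unless $s_{k-1}<2t<s_k$ for a regular $k$. In that case, $R_t$ is obtained from $\widetilde R_t$ by adding edges of class $k$ one at a time.

By Lemma C.1, each added edge $e$ has a contractible link $\Lambda$. Adding it attaches the contractible complex $e*\Lambda$ along the contractible complex $\partial e*\Lambda$. Hence $\widetilde R_t\subset R_t$ is a homotopy equivalence for every $t$, and the two filtrations have the same diagrams.

The filtration $\widetilde R$ depends only on the distances whose class lies in $E$. These are determined by $\Phi(z)$, by (6) and $0\in E$. ∎

### C.3 Completion of the proof

First, we define the target. The set $Q(B)$ is compact and semialgebraic, of dimension $r(2u-1)<m$. By the Menger–Nöbeling theorem, there is a continuous injection $\iota\colon Q(B)\to\mathbb R^{2m}$. By compactness, we can scale $\iota$ so that points at Frobenius distance at least $\sqrt8$ have images at distance at least $2$.

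Congruence classes in $\mathcal X_N$ form a metric space under $\min_T d_H(TX,Y)$. By Lemma C.2, the rule $X(z)\mapsto\iota(Q(z))$ is well defined on the compact set of classes represented in $\mathcal K$. It is continuous there because $B$ is compact. We extend it by Tietze's theorem and call the result $F$. It does not depend on the weight functions.

Next, we find a collision. Let $M=(\mathbb CP^{u-1})^r$. Let $\xi\to M$ be the real vector bundle of pairs $(x,y)\in(\mathbb C^u)^r\times(\mathbb C^u)^r$ satisfying
$$\|x_j\|=1,\qquad x_j^*y_j\in\mathbb R,$$
modulo multiplication of each pair $(x_j,y_j)$ by a unit complex number. Splitting $y_j$ along $\mathbb Rx_j\oplus x_j^\perp$ shows that $\xi\cong TM\oplus\mathbb R^r$. Its rank is $r(2u-1)$.

We have $H^*(M;\mathbb F_2)=\mathbb F_2[\alpha_1,\dots,\alpha_r]/(\alpha_1^u,\dots,\alpha_r^u)$ with $\deg\alpha_j=2$, and $w(\xi)=\prod_j(1+\alpha_j)^u$. Since $2u-2$ is a power of two and at least $u$, we have $(1+\alpha_j)^{2u-2}=1$. Therefore
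$$\bar w(\xi)=\prod_{j=1}^r(1+\alpha_j)^{u-2},$$
which is nonzero in degree $r(2u-4)$.

By (1) and (3),
$$L+u^2|E|<r(4u-5)=r(2u-1)+r(2u-4).$$
The map $(x,y)\mapsto\Phi(x+y)-\Phi(x-y)$ is well defined on $S(\xi)$ and odd in $y$. By Lemma A.3, it has a zero $(x,y)$. By Lemma C.3, the clouds $X(x+y)$ and $X(x-y)$ have the same feature $\Psi$.

On the other hand, since $\sum_j\|y_j\|^2=1$,
$$\|Q(x+y)-Q(x-y)\|^2=4\sum_j\|x_jy_j^*+y_jx_j^*\|^2=8\sum_j\big(\|y_j\|^2+(x_j^*y_j)^2\big)\ge8 .$$
The values of $F$ on the two clouds are thus at distance at least $2$. This completes the proof. ∎

## D Proofs of Theorem 4.4(b) and (c)

A *configuration* is an ordered tuple of distinct points. First, we encode the 0th diagram in a Euclidean space.

**Lemma D.1.** *Let $f$ be continuous, and let $U$ be a set of $N$-point configurations, each with at most $c$ exposed points. There is a continuous map $U\to\mathbb R^{2c-1}$ that takes equal values on two configurations exactly when their 0th diagrams agree.*

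*Proof.* By Lemma A.1, there are at most $c-1$ finite bars. Send a finite bar $[b,e)$ to $(e-b)(b+\mathrm i)\in\mathbb C\setminus\{0\}$. This assignment is injective. Pad the resulting multiset with zeros to size $c-1$, and take the monic polynomial with these roots. Record its $c-1$ non-leading complex coefficients and the birth time of the infinite bar. These $2c-1$ real numbers are equivalent to the diagram.

The filtration values vary continuously with the configuration. The diagram therefore varies continuously in the bottleneck distance (Cohen-Steiner et al., 2007). Locally, all finite endpoints are bounded, so matched bars give nearby roots and short unmatched bars give roots near zero. Hence the coefficients are continuous. ∎

For part (c), we start from a collinear cloud and allow it to bend at a point only after that point has become exposed.

**Proof of Theorem 4.4(c).** We may restrict to a subspace $\mathbb R^3$. For $\{1,6\}\subset C\subset\{1,\dots,6\}$, let $P_C$ be the set of configurations such that, for consecutive elements $a<b$ of $C$, the points $x_a,\dots,x_b$ lie on a line in order. It is a manifold of dimension
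$$3|C|+(6-|C|)=2|C|+6 .$$

Call $(C,x)$ *admissible* if $x\in P_C$ and $C$ can be obtained from $\{1,6\}$ by inserting indices one at a time, where each inserted index cuts the interval between its two current neighbors. All cuts are evaluated at $x$, with the weights that $f$ assigns to the whole cloud.

An ordered collinear configuration with $C=\{1,6\}$ is admissible. Choose an admissible pair for which $c=|C|$ is maximal. Since cutting is an open condition,
$$U=\{x\in P_C:\ (C,x)\text{ is admissible}\}$$
is a nonempty open subset of $P_C$.

Let $x\in U$. If some $p\notin C$ were exposed, it would cut the straight piece containing it, by Lemma A.2(2). Then $(C\cup\{p\},x)$ would be admissible, contrary to maximality. So at most $c$ points are exposed.

By repeated use of Lemma A.2(1), the complex at each time is homotopy equivalent to the union of the complexes of the straight pieces. These form a chain in which consecutive pieces meet in at most one vertex. By Lemma A.2(2), all diagrams of positive degree are empty.

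Lemma D.1 now gives a continuous map $U\to\mathbb R^{2c-1}$ that determines all the diagrams. Restrict it to a closed ball of dimension $2c+6$. A continuous map from a compact metric space of dimension $d$ to $\mathbb R^K$ has a fiber of dimension at least $d-K$ (Hurewicz and Wallman, 1941, Theorem VI 7). Thus some fiber has dimension at least $7$.

The configurations in one congruence class form a finite union of orbits of the isometry group of $\mathbb R^3$. This is a closed set of dimension at most $6$. By the countable sum theorem for dimension, countably many such sets cannot cover the fiber. ∎

In the plane, this dimension count gives no contradiction. We use reflections together with the following known fact.

**Lemma D.2.** *Every continuous map $S^{22}\times S^{22}\to\mathbb R^{35}$ that is odd in each variable has a zero.*

*Proof.* A map without zeros induces an axial map $\mathbb RP^{22}\times\mathbb RP^{22}\to\mathbb RP^{34}$. For $k>d$, an axial map $\mathbb RP^d\times\mathbb RP^d\to\mathbb RP^k$ exists if and only if $\mathbb RP^d$ immerses in $\mathbb R^k$ (Adem et al., 1972; see Farber et al., 2003, Sections 5 and 6).

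Davis (1984) proved that $\mathbb RP^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$, where $\alpha(j)$ is the number of ones in the binary expansion of $j$. For $j=10$, this says that $\mathbb RP^{22}$ does not immerse in $\mathbb R^{36}$, a contradiction. ∎

**Proof of Theorem 4.4(b).** Suppose that $f$ is continuous, invariant and complete on $\mathcal X_{35}$ in the plane. Let $c$ be the largest number of exposed points in a collinear $35$-point cloud.

*Step 1: we have $c\ge25$.* For $s,y\in\mathbb R^{17}$ with $\|s\|\le1$ and $\|y\|\le2$, let $Y(s,y)$ be the cloud on the horizontal axis that starts at the origin and has the $34$ consecutive gaps
$$\ell_i=4+s_i+y_i,\qquad \ell_{35-i}=4+s_i-y_i\qquad(1\le i\le17).$$
The clouds $Y(s,y)$ and $Y(s',y')$ are congruent exactly when $s'=s$ and $y'=\pm y$.

Collinear clouds have no bars of positive degree. By Lemma D.1, invariance and completeness, there is a continuous map $\Phi(s,y)\in\mathbb R^{2c-1}$ whose values agree exactly in these cases.

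Let $\xi\to\mathbb RP^{16}$ be the bundle of triples $(x,y,s)\in S^{16}\times\mathbb R^{17}\times\mathbb R^{17}$ modulo $(x,y,s)\sim(-x,-y,s)$. It is the sum of $17$ tautological line bundles and a trivial bundle of rank $17$. If $\alpha$ generates $H^1(\mathbb RP^{16};\mathbb F_2)$, then
$$\bar w(\xi)=(1+\alpha)^{-17}=(1+\alpha)^{15},$$
so $\bar w_{15}(\xi)\ne0$.

The map
$$(x,y,s)\mapsto\Phi(s,x+y)-\Phi(-s,x-y)$$
is well defined on $S(\xi)$ and odd in $(y,s)$. A zero would force $s=0$ and $y=0$, which is impossible on $S(\xi)$. Lemma A.3 gives $2c-1\ge34+15$, that is, $c\ge25$.

*Step 2: bending at exposed points.* Take an ordered collinear cloud with at least $25$ exposed points. Exposure is an open condition, so we may assume that the cloud has no nontrivial distance-preserving permutation. Choose exposed indices
$$1<p_1<\dots<p_{23}<35 .$$
For small $\vartheta\in\mathbb R^{23}$, let $X(\vartheta)$ be obtained by turning through the angle $\vartheta_i$ at $p_i$, keeping each straight piece rigid and the first piece fixed.

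A congruence between two clouds sufficiently close to $X(0)$ must preserve the labels. It then preserves all turning angles or negates all of them. Hence $X(\vartheta)$ and $X(\vartheta')$ are congruent exactly when $\vartheta'=\pm\vartheta$.

Put $p_0=1$. At $\vartheta=0$, each $p_i$ cuts $[p_{i-1},35]$ by Lemma A.2(2), and this remains true for small $\vartheta$. By Lemma A.2(1), the diagrams are those of the union of the filtrations of the straight pieces. The distances within each piece do not depend on $\vartheta$. The vector $W(\vartheta)\in\mathbb R^{35}$ of weights therefore determines all the diagrams.

Invariance gives $W(-\vartheta)=W(\vartheta)$. Completeness shows that $W(\vartheta)=W(\vartheta')$ implies $\vartheta'=\pm\vartheta$. For small $\epsilon>0$, the map
$$S^{22}\times S^{22}\to\mathbb R^{35},\qquad(x,y)\mapsto W\big(\epsilon(x+y)\big)-W\big(\epsilon(x-y)\big)$$
is thus odd in each variable and has no zero. This contradicts Lemma D.2. ∎
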